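# A RATE DICHOTOMY FOR NONEXPANSIVE ITERATIONS IN q-UNIFORMLY CONVEX SPACES, WITH APPLICATIONS TO SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $E$ be a real Banach space with modulus of convexity of power type. Consider a class of nonexpansive self-maps of $E$ that is closed under translation and rescaling, convex combinations, resolvents and pointwise limits. We prove that if the linear members of the class have steps $\|x_{n+1}-x_n\|=O(1/n)$ uniformly, then so do all members with a fixed point. Consequently, unless the class consists of translations, the worst-case rate of Krasnoselskii's iteration over it has order exactly $n^{-1/2}$ or exactly $n^{-1}$. A spectral condition on the linear members decides which. We deduce the rate $O(1/n)$ for the parallel retraction method for solvable systems of accretive variational inequalities in two settings. The first is finite-dimensional $\ell_p$, $2<p<\infty$, with arbitrary inverse strongly accretive operators. The second is $L_p$, $1<p<\infty$, with arbitrary sunny nonexpansive retracts and with gradients satisfying a contractivity condition.

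**Keywords and phrases:** Systems of variational inequalities, asymptotic regularity, Ritt operators, sunny nonexpansive retractions, uniform convexity

**2020 Mathematics Subject Classification:** 47H09, 47J25, 47H06, 47A10, 46B20

## 1. INTRODUCTION

Throughout, $E\neq\{0\}$ is a real Banach space with modulus of convexity $\delta_E$. It is *$q$-uniformly convex*, $2\le q<\infty$, if $\delta_E(\varepsilon)\ge c_E\varepsilon^q$ for some $c_E>0$. The spaces $\ell_p$, $L_p$ and $W^{k,p}$, $1<p<\infty$, have this property with $q=\max\{p,2\}$. For a nonexpansive map $T:E\to E$ we write
$$T_\theta=(1-\theta)I+\theta T,\qquad R^T_\lambda=(I+\lambda(I-T))^{-1}\qquad(0<\theta\le1,\ \lambda\ge0).$$
Both maps are everywhere defined and nonexpansive. For $\theta<1$, the recursion $x_{n+1}=T_\theta x_n$ is Krasnoselskii's iteration.

Suppose for the moment that $E$ is smooth, with duality map $J$ for some gauge. A retraction $Q_C$ of $E$ onto a closed convex set $C$ is sunny and nonexpansive exactly when
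$$\langle x-Q_Cx,\,J(y-Q_Cx)\rangle\le0\qquad(x\in E,\ y\in C);\tag{1}$$
see [11]. Aoyama, Iiduka and Takahashi [2] studied, for accretive $A$, the set
$$VI(C,A)=\{x^*\in C:\ \langle Ax^*,J(x-x^*)\rangle\ge0\ \text{ for all }x\in C\}.$$
By (1), it is the fixed point set of $Q_C(I-\beta A)$ for each $\beta>0$. Sow, Sene, Ndiaye, El Yekheir and Djitte [25] treated systems of such inequalities by a viscosity method built around the parallel step
$$x_{n+1}=\omega_0x_n+\sum_{i=1}^m\omega_i\,Q_{C_i}(I-\beta_iA_i)x_n,\qquad \omega_i\ge0,\quad\sum_{i=0}^m\omega_i=1,\tag{2}$$
with all $C_i$ equal. They give no rate. Their application to convex minimization relies on the Baillon–Haddad theorem [6] and is confined to Hilbert spaces.

We ask what determines the speed of iterations such as (2) in a Banach space. Speed is measured by the fixed point residual $\|x_{n+1}-x_n\|$. The general bound is the following.

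**Theorem 1** (Baillon and Bruck [5]; Cominetti, Soto and Vaisman [14]). *Let $T:E\to E$ be nonexpansive, $Tx^*=x^*$ and $0<\theta<1$. Then*
$$\|T_\theta^{n+1}x-T_\theta^nx\|\le2\sqrt{\frac{\theta}{\pi(1-\theta)n}}\;\|x-x^*\|\qquad(n\ge1).$$

Rotations of the Euclidean plane show that this order is optimal. For linear operators, Ritt's condition gives a faster rate.

**Theorem 2** (Lyubich [20]; Nagy and Zemánek [21]). *Let $K$ be a linear contraction on a complex Banach space with $|\zeta-1|\,\|(\zeta-K)^{-1}\|\le M$ for $|\zeta|>1$. Then $\|K^n(I-K)\|\le M'/n$ for $n\ge1$, where $M'$ depends only on $M$.*

The rate $1/n$ holds for products of orthogonal projections [3] and for products of conditional expectations on $L_p$ [13]. Weaker polynomial rates for products of contractive projections in $q$-uniformly convex spaces appear in [4]. The classical nonlinear estimates of order $1/t$ use a convex energy on a Hilbert space [10] or homogeneity [8]. Neither is available for (2). Even for cyclic projections onto convex sets in a Hilbert space, the bound in [23] is $o(n^{-1/2})$.

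We show that, for classes of maps with the following closure properties, the nonlinear question reduces to the linear one.

**Definition.** A nonempty class $\mathcal F$ of nonexpansive maps $E\to E$ is *stable* if

- (S1) it is convex and closed in the topology of pointwise convergence;
- (S2) with $T$ it contains $x\mapsto t^{-1}(T(a+tx)-b)$ for all $a,b\in E$ and $t>0$;
- (S3) with $T$ it contains $R^T_\lambda$ for all $\lambda\ge0$.

The set of its linear members is denoted by $\mathcal L(\mathcal F)$.

Examples are the class of all nonexpansive maps, the order-preserving nonexpansive maps of a Banach lattice, and the proximal maps of a Hilbert space. Every nonempty family of nonexpansive maps generates a stable class. For $q$-uniformly convex $E$ we prove the following.

- (i) A uniform $O(1/n)$ bound passes from $\mathcal L(\mathcal F)$ to all of $\mathcal F$ (Theorem 3). No smoothness of the norm or of the maps is needed.
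- (ii) Over a stable class that does not consist of translations, Krasnoselskii's iteration has worst-case order $n^{-1/2}$ or $n^{-1}$. The slow case occurs exactly when the linear members approximately contain a rotation generator (Theorem 4).
- (iii) If $\dim E<\infty$, the class of *all* nonexpansive maps is fast exactly when $E$ has no 1-complemented Euclidean plane (Corollary 5). This applies to (2) with arbitrary inverse strongly accretive operators in $\ell_p^d$, $2<p<\infty$ (Theorem 6).
- (iv) In $L_p$, $1<p<\infty$, iteration (2) has rate $O(1/n)$ when the system is solvable and the $A_i$ are gradients satisfying condition $(G)$ of Section 4. The constant is independent of $m$, the retracts and the dimension (Theorem 7).

These results concern residuals. They do not assert norm convergence of the iterates.

## 2. PRELIMINARY

In this section $E$ is $q$-uniformly convex, hence reflexive. The letter $c$ denotes constants that depend only on $q$ and $c_E$ and may change from line to line.

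**Lemma 1** (Bruck [12]). *Let $S$ be nonexpansive, $\|u-v\|\le L$ and $0\le t\le1$. Then*
$$\|S((1-t)u+tv)-(1-t)Su-tSv\|^q\le cL^{q-1}\big(\|u-v\|-\|Su-Sv\|\big).$$

*Proof.* Assume $0<t<1$ and $d=\|u-v\|>0$, and put $\xi=(1-t)u+tv$. The vectors $e=(S\xi-Su)/(td)$ and $f=(Sv-S\xi)/((1-t)d)$ lie in the unit ball. The norm on the left equals $t(1-t)d\|e-f\|$, while
$$\|Su-Sv\|/d=\|te+(1-t)f\|\le1-2t(1-t)c_E\|e-f\|^q.\qquad\square$$

The next lemma adapts Lindenstrauss's linearization of Lipschitz maps by invariant averaging; see [9, Chapter 7].

**Lemma 2.** *Let $\mathcal F$ be stable, $G\in\mathcal F$ and $a,v_1,\dots,v_m\in E$. Put $\Phi(t)=G(a+\sum_j t_jv_j)$. There is $K\in\mathcal L(\mathcal F)$ such that*
$$Kv_j=\int_{[0,1]^m}\big(\Phi|_{t_j=1}-\Phi|_{t_j=0}\big)\,dt\qquad(1\le j\le m).$$

*Proof.* The set $\mathcal F_0=\{U\in\mathcal F:U0=0\}$ is closed and convex in the product space $E^E$, hence weakly closed. By reflexivity it is compact for pointwise weak convergence. The maps $\tau_zU=U(z+\cdot)-Uz$, $z\in E$, are commuting continuous affine self-maps of $\mathcal F_0$.

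Let $F=\operatorname{span}\{v_j\}$. Suppose that $G|_{a+F}$ has derivative $L:F\to E$ at a point $x$. Every cluster point of $t^{-1}(G(x+t\,\cdot)-Gx)$ as $t\downarrow0$ belongs to $\{U\in\mathcal F_0:U|_F=L\}$. This compact convex set is invariant under $\tau_z$ for $z\in F$. By the Markov–Kakutani theorem, the set
$$\{U\in\mathcal F_0:\ U(y+z)=Uy+Lz\ \text{ for }y\in E,\ z\in F\}$$
is therefore nonempty. It is compact, convex and invariant under every $\tau_z$. A second application of the theorem gives an additive member. This member is linear and extends $L$.

By Rademacher's theorem for reflexive targets [9, Chapter 6], $G|_{a+F}$ is differentiable almost everywhere. So for almost every $t$, the tuple $(\partial_j\Phi(t))_j$ belongs to the weakly compact convex set $\{(Kv_j)_j:K\in\mathcal L(\mathcal F)\}$. Its mean over the cube belongs to the same set. $\square$

Let $S:E\to E$ be nonexpansive, $x_k=S^kx_0$ and $\|x_1-x_0\|\le1$. Then $\|x_j-x_k\|\le|j-k|$. For a probability measure $\mu$ on $\{0,1,2,\dots\}$ with finite mean, put
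$$x^\mu_k=\sum_j\mu(j)\,x_{k+j}.$$
This sequence is again 1-Lipschitz in $k$. That convex combinations of orbits are asymptotically orbits is an idea of Bruck [12]. We need a version with a quasi-polynomial waiting time.

**Lemma 3.** *Let $\tau\ge1$ be an integer and $P\ge2$ a power of two. There is a random integer $X$ with $0\le X\le\tau\exp(c\log^2P)$ such that*
$$\mathbb E\,\|S^lx^\mu_X-x^\mu_{X+l}\|\le c\Lambda/P$$
*for all $0\le l\le\tau$, all $\Lambda>0$ and all $\mu$ with $\sum j^2\mu(j)\le\Lambda^2$.*

*Proof.* Fix $L>0$ and an integer $H\ge2$. Let $X(\tau,d)=X_1+\dots+X_d$, where the $X_i$ are independent and $X_i$ is uniform on $\{0,\dots,\tau H^i-1\}$. Let $e_d$ be the supremum of $\mathbb E\|S^lx^\mu_X-x^\mu_{X+l}\|$, with $X=X(\tau,d)$, over all $\tau$, all $l\le2\tau$ and all $\mu$ supported on at most $2^d$ points of $[0,L]$. Clearly $e_0=0$.

For $d\ge1$ write $\mu=(1-t)\mu'+t\mu''$, where $\mu'$ and $\mu''$ have at most $2^{d-1}$ atoms each. Write $X=X_1+X'$, so that $X'$ has the law of $X(\tau H,d-1)$. Put
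$$u_j=S^jx^{\mu'}_{X'},\qquad v_j=S^jx^{\mu''}_{X'},\qquad y_j=(1-t)u_j+tv_j.$$
Since $X_1+l\le2\tau H$, conditioning on $X_1$ gives
$$\mathbb E\|y_{X_1}-x^\mu_X\|\le e_{d-1},\qquad\mathbb E\|y_{X_1+l}-x^\mu_{X+l}\|\le e_{d-1}.$$
The sequence $\|u_j-v_j\|$ is nonincreasing and bounded by $L$. By telescoping, its expected decrease from $j=X_1$ to $j=X_1+l$ is at most $lL/(\tau H)\le2L/H$. Lemma 1 for $S^l$ and Jensen's inequality give $\mathbb E\|S^ly_{X_1}-y_{X_1+l}\|\le cLH^{-1/q}$. Hence $e_d\le2e_{d-1}+cLH^{-1/q}$, and so
$$e_d\le c\,2^dLH^{-1/q}.$$

Take $2^d=P^2$, $H=\lceil P^{4q}\rceil$ and $X=X(\tau,d)\le2\tau H^d$. These choices do not depend on $\mu$ or $\Lambda$. Let $Z$ have law $\mu$, and put $L=P\Lambda$ and $g=\Lambda/P$. Define $Z'=\lceil g\lfloor Z/g\rfloor\rceil$ if $Z<L$, and $Z'=0$ otherwise. Then $Z'$ takes at most $P^2$ values, all in $[0,L]$, and
$$\mathbb E|Z-Z'|\le g+\Lambda^2/L=2\Lambda/P.$$
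Replacing $\mu$ by the law of $Z'$ thus moves each $x^\mu_k$ by at most $2\Lambda/P$. Since $e_d\le c\Lambda/P$, the lemma follows. $\square$

The last lemma recovers a resolvent from a nearly straight piece of orbit.

**Lemma 4.** *Let $\xi,w\in E$ with $\|w\|\le1$, and put $\eta_l=\|S^l\xi-\xi+lw\|$. If $s,\tau$ are integers with $1\le s\le\tau\le\lambda$, then*
$$\|R^S_\lambda(\xi+\lambda w)-\xi\|\le4\tau+\frac\lambda\tau\Big(2s+\eta_\tau+\frac2s\sum_{l=1}^\tau\eta_l\Big).$$

*Proof.* Put $y=R^S_\lambda(\xi+\lambda w)$ and $e=\xi-y$. Then $v:=y-Sy=w+e/\lambda$. Let $g_l=S^l\xi-y$, so that $\|g_l-(e-lw)\|=\eta_l$. Let $\psi(t)=\|e-tw\|$, a 1-Lipschitz function.

Nonexpansiveness gives $\|g_l+v\|\le\|g_{l-1}\|$. By convexity of $t\mapsto\|g_l+tv\|$,
$$\|g_{l-1}\|-\|g_l\|\ge\frac{\|g_l\|-\|g_l-sv\|}{s}.$$
For $1\le l\le\tau$ and $t=l+s\le2\tau$,
$$\|g_l-sv\|\le\eta_l+\Big\|\Big(1-\frac s\lambda\Big)(e-tw)-\frac s\lambda tw\Big\|\le\eta_l+\psi(t)-\frac s\lambda(\|e\|-4\tau).$$
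Summing over $l$, we obtain
$$\psi(0)-\psi(\tau)+\eta_\tau\ge\frac1s\sum_{l=1}^\tau\big(\psi(l)-\psi(l+s)\big)+\frac\tau\lambda(\|e\|-4\tau)-\frac2s\sum_{l=1}^\tau\eta_l.$$
The first term on the right equals $\frac1s\sum_{l=1}^s(\psi(l)-\psi(\tau+l))$, which is at least $\psi(0)-\psi(\tau)-2s$. Rearranging gives the claim. $\square$

## 3. RATE THEOREMS

**Theorem 3.** *Let $E$ be $q$-uniformly convex, $\mathcal F$ a stable class and $0<\theta\le1$. Assume that*
$$\|K_\theta^n(I-K_\theta)\|\le M/n\qquad(K\in\mathcal L(\mathcal F),\ n\ge1).\tag{3}$$
*Then there is $c=c(q,c_E,\theta,M)$ such that, for every $T\in\mathcal F$ and $x_0\in E$, the iterates $x_n=T_\theta^nx_0$ satisfy*
$$\|x_{n+1}-x_n\|\le\frac cn\,\max_{k\le n}\|x_k-x_0\|\qquad(n\ge1).\tag{4}$$
*In particular, $\|x_{n+1}-x_n\|\le2c\|x_0-x^*\|/n$ for every fixed point $x^*$ of $T$.*

*Proof.* Constants may now also depend on $\theta$ and $M$. Put $S=T_\theta$, and assume in Steps 1–3 that $\|x_1-x_0\|\le1$. We show that the orbit soon becomes nearly straight on each time scale, with errors that are summable over the scales.

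**Step 1. Transfer of the linear estimate.** Let $G\in\mathcal F$ and $m\ge1$. Let $\nu$ be a law on the nonnegative integers with mean $\sigma$, and let $X\ge0$ be a bounded random integer. Suppose that
$$\mathbb E\|G_\theta x^\mu_X-x^{\mu*\nu}_X\|\le\eta\quad\text{for all }\mu\in\operatorname{conv}\{\nu^{*j}:0\le j\le3m\}.\tag{5}$$
Put $a_j=x_X^{\nu^{*j}}$. We claim that
$$\mathbb E\|a_{m+2r}-2a_{m+r}+a_m\|\le r^2\Big(\frac{M\sigma}m+72m^2\eta\Big)\qquad(1\le r\le m).\tag{6}$$

For each value of $X$, apply Lemma 2 to $G$ with $a=a_0$ and $v_j=(a_j-a_0)/(3m)$, $1\le j\le3m$. This gives a random $K\in\mathcal L(\mathcal F)$, and the formula of that lemma also holds for the pair $K_\theta,G_\theta$. Each point $a_0+\sum t_jv_j$ equals $x_X^{\mu_t}$ for a nonrandom measure $\mu_t$ allowed in (5). Hence
$$\mathbb E\|K_\theta(a_j-a_0)-(a_{j+1}-a_1)\|\le6m\eta\qquad(j\le3m).$$
With $b_j=a_{j+1}-a_j$, this gives $\mathbb E\|K_\theta b_j-b_{j+1}\|\le12m\eta$ for $j<3m$. Since $K_\theta$ is a contraction, $\mathbb E\|b_j-K_\theta^jb_0\|\le36m^2\eta$ for $j\le3m$. Now $\|b_0\|\le\sigma$, so (3) yields
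$$\mathbb E\|b_{j+1}-b_j\|\le M\sigma/m+72m^2\eta\qquad(m\le j<3m).$$
The vector in (6) is a sum of $r^2$ such differences, which proves (6).

**Step 2. Straightness on one scale.** We show that there is $c_0\ge1$ such that, for all powers of two $h\ge1$ and $N\ge2$,
$$\|x_{k+2h}-2x_{k+h}+x_k\|\le\frac{c_0h}N\quad\text{for some }k\le h\exp(c_0\log^2N).\tag{7}$$

*Case 1: $h<N^{39}$.* Take $G=T$, $\nu=\delta_1$, $r=h$ and $m=hN$. Let $X$ be given by Lemma 3 with $\tau=1$ and $P=m^4$. Then (5) holds with $\eta=cm^{-3}$, and $a_j=x_{X+j}$. The right side of (6) is at most $ch^2/m=ch/N$. Since $m<N^{40}$, (7) holds with $k=X+m$ for some value of $X$.

*Case 2: $h\ge N^{39}$.* Put
$$r=N^3,\quad m=N^4,\quad\sigma=h/N^3,\quad\lambda=\sigma/\theta,\quad\varepsilon=N^{-12},\quad\tau=\varepsilon^2\sigma,\quad s=\varepsilon^3\sigma.$$
Then $s\le\tau\le\sigma$ are positive integers and $\sigma\le\lambda$. Take
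$$G=R^S_\lambda=R^T_{\sigma}\in\mathcal F,\qquad\rho(j)=\frac{\lambda^j}{(1+\lambda)^{j+1}},\qquad\nu=(1-\theta)\delta_0+\theta\rho.$$
The law $\nu$ has mean $\sigma$. Both $\rho$ and $\nu$ have second moment at most $3\lambda^2$. Let $X$ be given by Lemma 3 with this $\tau$ and with $P=m\varepsilon^{-4}=N^{52}$.

Let $\mu$ be as in (5), and put $\xi_k=x_k^{\mu*\rho}$ and $w_k=\xi_k-\xi_{k+1}$. Then $\|w_k\|\le1$, and the definition of $\rho$ gives
$$x^\mu_k=\xi_k+\lambda w_k.$$
Thus $\|w_{k+1}-w_k\|\le2/\lambda$, and so $\|\xi_{k+l}-\xi_k+lw_k\|\le l^2/\lambda$. The second moment of $\mu*\rho$ is at most $(cm\sigma)^2$. By Lemma 3, for $l\le\tau$,
$$\mathbb E\|S^l\xi_X-\xi_X+lw_X\|\le\tau^2/\lambda+cm\sigma/P\le c\varepsilon^4\sigma.$$
Lemma 4 now gives $\mathbb E\|Gx^\mu_X-\xi_X\|\le c\varepsilon\sigma$. Since $G_\theta x^\mu_X-x_X^{\mu*\nu}=\theta(Gx^\mu_X-\xi_X)$, condition (5) holds with $\eta=chN^{-15}$. The right side of (6) is therefore at most $ch/N$.

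The law $\nu^{*j}$ has mean $j\sigma$ and variance at most $3j\lambda^2$. Hence
$$\|a_j-x_{X+j\sigma}\|\le\lambda\sqrt{3j}\le ch/N\qquad(j\le3m).$$
As $r\sigma=h$ and $m\sigma=Nh$, (7) holds with $k=X+Nh$ for some value of $X$.

**Step 3. Summation over the scales.** The mean speed $V_h(k)=\|x_{k+h}-x_k\|/h$ is nonincreasing in $k$. At an index $k$ satisfying (7) we have $V_h(k)\le V_{2h}(k)+c_0/N$. Applying this to the orbit that starts at $x_{k_0}$, we get
$$V_h\big(k_0+\lfloor h\exp(c_0\log^2N)\rfloor\big)\le V_{2h}(k_0)+c_0/N\qquad(k_0\ge0).\tag{8}$$
Let $N_j$ be the least power of two that is at least $8c_0j^2$. Then
$$\sum_{j\ge1}\frac{c_0}{N_j}<\frac14,\qquad c_1:=1+\sum_{j\ge1}2^{-j}\exp(c_0\log^2N_j)<\infty.$$
Given $i\ge0$, use (8) successively with $(h,N)=(2^{i-j},N_j)$ for $j=1,\dots,i$. The result is
$$V_1(n)\le V_{2^i}(0)+\tfrac14\qquad(n\ge c_12^i).\tag{9}$$

**Step 4. Conclusion.** Drop the normalization, and put $v_n=\|x_{n+1}-x_n\|$ and $d_n=\max_{k\le n}\|x_k-x_0\|$. We may assume $v_0>0$. Rescale by means of (S2), and take the largest admissible $i$ in (9). For $n\ge c_1$ this gives
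$$v_n\le\tfrac14v_0+2c_1d_n/n.$$
The same inequality holds for $1\le n<c_1$, because $v_n\le v_0\le d_n$.

For $1\le k\le n$, apply it to the orbit starting at $x_{\lfloor k/2\rfloor}$, with $\lceil k/2\rceil$ steps. By nonexpansiveness the displacements of that orbit are at most $d_n$, so
$$v_k\le\tfrac14v_{\lfloor k/2\rfloor}+4c_1d_n/k.$$
Thus $W=\max_{0\le k\le n}(k+1)v_k$ satisfies $W\le W/2+8c_1d_n$. This proves (4) with $c=16c_1$. $\square$

To state the dichotomy, give $E_{\mathbb C}=E+iE$ the norm $\sup_\phi\|\operatorname{Re}(e^{i\phi}z)\|$. Real operators keep their norms on this space. Define
$$\gamma(\mathcal F)=\inf\{\|\lambda(I-K)z-iz\|:\ K\in\mathcal L(\mathcal F),\ \lambda>0,\ z\in E_{\mathbb C},\ \|z\|=1\}\in[0,1].$$
For fixed $\theta$, the worst-case residual over $\mathcal F$ is
$$r_n=\sup\{\|T_\theta^{n+1}x-T_\theta^nx\|:\ T\in\mathcal F,\ Tx^*=x^*,\ \|x-x^*\|\le1\}.$$

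**Theorem 4.** *Let $E$ be $q$-uniformly convex and $0<\theta<1$. Let $\mathcal F$ be a stable class containing a map that is not a translation.*

*(a) If $\gamma(\mathcal F)=0$, then for all $n\ge1$*
$$\frac{\theta}{\sqrt{e(n+1)}}\le r_n\le2\sqrt{\frac\theta{\pi(1-\theta)n}},$$
*and the lower bound already holds for the supremum over linear members.*

*(b) If $\gamma(\mathcal F)>0$, there are $c,c'>0$ such that $c'/n\le r_n\le c/n$ for all $n\ge1$.*

*Proof.* (a) The upper bound is Theorem 1. Choose $K_j\in\mathcal L(\mathcal F)$, $\lambda_j>0$ and unit vectors $z_j$ with $\lambda_j(I-K_j)z_j-iz_j\to0$. For $t>0$, the operators $L_j=R^{K_j}_{t\lambda_j}\in\mathcal L(\mathcal F)$ satisfy
$$L_jz_j-(1+it)^{-1}z_j\to0.\tag{10}$$
Therefore $r_n\ge|\zeta|^n|1-\zeta|$, where $\zeta=(1+(1-\theta)it)/(1+it)$. For $t=n^{-1/2}$ we have $|\zeta|^n\ge e^{-1/2}$ and $|1-\zeta|=\theta/\sqrt{n+1}$.

(b) Write $\gamma=\gamma(\mathcal F)$. Let $K\in\mathcal L(\mathcal F)$, $B=I-K$, $|\zeta|>1$ and $u=(\zeta-1)/\theta$. Then $\zeta-K_\theta=\theta(u+B)$ and $2\operatorname{Re}u>-\theta|u|^2$. For a unit vector $z$, contractivity of $K$ and the definition of $\gamma$ (with conjugation if necessary) give
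$$\|(u+B)z\|\ge\max\{|1+u|-1,\ \gamma|\operatorname{Im}u|-|\operatorname{Re}u|\}.$$
There are three cases.

- If $|\operatorname{Re}u|\le\gamma|u|/4$, the second entry is at least $\gamma|u|/2$.
- If $\operatorname{Re}u>\gamma|u|/4$, the first entry is at least $\gamma|u|/4$.
- If $\operatorname{Re}u<-\gamma|u|/4$, then $|u|>\gamma/2$. Since $|1+u|^2\ge1+(1-\theta)|u|^2$, the first entry is at least $c(\gamma,\theta)|u|$.

Thus Theorem 2 gives (3), and Theorem 3 gives $r_n\le c/n$.

For the lower bound, choose $T\in\mathcal F$ and $x,y$ with $Tx-Ty\ne x-y$. Lemma 2 with $m=1$ gives $K\in\mathcal L(\mathcal F)$ with $B=I-K\ne0$. The operator $I-B/(4n)$ lies in $\mathcal F$. Its average $U=I-\theta B/(4n)$ satisfies $\|Uz\|\ge(1-\frac1{2n})\|z\|$. Hence $r_n\ge\|U^n(I-U)\|\ge\theta\|B\|/(8n)$. $\square$

**Remark 1.** If the linear members uniformly beat the bound $\theta/\sqrt{e(n+1)}$ for a *single* $n$, then the whole class has rate $O(1/n)$.

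**Remark 2.** Condition (S3) cannot be dropped from Theorem 4. Fix $1<\alpha<2$ and regard complex $\ell_2$ as a real space. Consider the affine maps whose linear part is diagonal with entries in $\{1-u+iv:|v|^\alpha\le u\le\frac12\}$. They satisfy (S1) and (S2), and maximizing over the diagonal entries shows that $r_n$ has order $n^{-1/\alpha}$.

The geometric condition in the next result is due to Lyubich [19], who studied boundary eigenvalues of contractions. Lemmens and van Gaans [18] used it to prove qualitative results on nonlinear orbits.

**Corollary 5.** *Let $E$ be finite-dimensional and $q$-uniformly convex, let $0<\theta<1$, and let $\mathcal F$ be the class of all nonexpansive maps. If some Euclidean plane in $E$ is the range of a contractive linear projection, then $r_n$ has order $n^{-1/2}$. Otherwise $r_n$ has order $n^{-1}$.*

*Proof.* Suppose such a projection exists. Composing it with multiplication by $(1+it)^{-1}$ on the plane gives a contraction with that eigenvalue. The computation after (10) then shows that we are in case (a).

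Conversely, let $\gamma(\mathcal F)=0$. The set of eigenvalues of contractions on $E$ is closed and invariant under powers. By (10) and compactness, it contains $(1+it)^{-1}$ for all $t>0$. So it contains $\lim_n(1+i/n)^{-n}=e^{-i}$, which is not a root of unity.

Lyubich's theorem now provides the plane; we include a proof. Let $K$ be a contraction with eigenvalue $e^{-i}$. The limit points of $(K^n)$ form an infinite compact group. Its identity is a contractive projection $P$, and it acts faithfully by isometries on $PE$. Being a compact Lie group of positive dimension, it contains a circle $(U_\phi)$. Let $N\ge1$ be the largest frequency of this circle on $PE$. Then
$$\frac1{2N}\sum_{j=0}^{2N-1}(-1)^jU_{\pi j/N}$$
is a contractive projection onto the subspace $Z$ of frequencies $\pm N$. The rule $e^{i\phi}z:=U_{\phi/N}z$ makes $Z$ a complex normed space. Any complex line in $Z$ is a Euclidean plane, and it is 1-complemented by the Hahn–Banach theorem. $\square$

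## 4. APPLICATION TO VARIATIONAL INEQUALITIES AND CONVEX MINIMIZATION

In finite-dimensional $\ell_p$ with $p>2$, the hypotheses on the operators in [2, 25] already give the fast rate.

**Theorem 6.** *Let $E=\ell_p^d$ with $2<p<\infty$, and let $\kappa$ be its 2-uniform smoothness constant as in [2]. Let $C$ be a sunny nonexpansive retract of $E$. For $1\le i\le m$, let $A_i:C\to E$ be $\alpha_i$-inverse strongly accretive and $0<\beta_i\le\alpha_i/\kappa^2$. If $C_i=C$, $0<\omega_0<1$, $x_0\in C$ and $x^*\in\bigcap_iVI(C,A_i)$, then (2) satisfies*
$$\|x_{n+1}-x_n\|\le c(p,d,\omega_0)\,\|x_0-x^*\|/n\qquad(n\ge1).$$

*Proof.* Each $I-\beta_iA_i$ is nonexpansive [2]. So (2) is Krasnoselskii's iteration with $\theta=1-\omega_0$ for the nonexpansive map $\theta^{-1}\sum_{i\ge1}\omega_iQ_C(I-\beta_iA_i)Q_C$, which fixes $x^*$. Every 1-complemented plane in $\ell_p^d$ is isometric to $\ell_p^2$ [1] and is therefore not Euclidean. Apply Corollary 5. $\square$

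For a bound independent of the dimension we use gradient structure. From now on $E=L_p$, $1<p<\infty$, over a $\sigma$-finite measure space. Fix $s\in[2,\infty]$, with conjugate exponent $s'$, such that $s'<p<s$ or $p=s=2$. We consider the following condition on a function $g$ and a number $b>0$.

$(G)$ *The function $g:L_2\to\mathbb R$ is convex with Lipschitz gradient, $\nabla g(0)\in L_p$, and $G=I-b\nabla g$ satisfies $\|Gx-Gy\|_s\le\|x-y\|_s$ for all $x,y\in L_2$.*

For example, let $g(x)=\sum_{j,k}a_{jk}\psi(x_j-x_k)$, where $(a_{jk})$ is symmetric and nonnegative with bounded row sums. Let $\psi$ be even and convex, with $\psi(0)=0$ and $\psi'$ Lipschitz. Then $(G)$ holds for small $b$ with $s=\infty$, hence for every $p$. Lemma 6 below shows that, under $(G)$, $\nabla g$ extends from $L_2\cap L_p$ to a Lipschitz accretive operator on $L_p$.

**Theorem 7.** *Let $p,s$ be as above and $0<t<1$. Let $C_1,\dots,C_m$ be sunny nonexpansive retracts of $L_p$. Let $A_i=\nabla g_i$, where $(g_i,b_i)$ satisfies $(G)$, and let $0<\beta_i\le tb_i$. Then (2) satisfies (4) with a constant depending only on $p,s,t$. If $x^*\in\bigcap_iVI(C_i,A_i)$, $d=\|x_0-x^*\|$ and $q=\max\{p,2\}$, then for $n\ge1$*
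$$\|x_{n+1}-x_n\|\le\frac{cd}n,\qquad\sum_{i=1}^m\omega_i\|x_n-Q_{C_i}(I-\beta_iA_i)x_n\|^q\le\frac{cd^q}n,\tag{11}$$
*where $c=c(p,s,t)$.*

We prove this by constructing a stable class that contains the maps in (2). On complex $L_p$ put
$$Jz=|z|^{p-2}z,\qquad\langle w,z\rangle=\int w\bar z,\qquad D(w,z)=\|w\|^p-\|z\|^p-p\operatorname{Re}\langle w-z,Jz\rangle.$$
Real operators on $L_r$, $1\le r\le\infty$, keep their norms on complex $L_r$.

Let $\varphi_z(u)=(|z|+u)^{p-2}u$, which is increasing in $u\ge0$. Pointwise, $|Jw-Jz|$ is comparable to $\varphi_z(|w-z|)$. The integrand of $D(w,z)$ is comparable both to $|w-z|\varphi_z(|w-z|)$ and to $(|w|+|z|)^{p-2}|w-z|^2$; see [16]. Since $u\varphi_z(v)\le u\varphi_z(u)+v\varphi_z(v)$, we obtain, with $c=c(p)$,
$$D(w,z)\le cD(z,w),\qquad|\langle v-z,Jw-Jz\rangle|\le c\big(D(v,z)+D(w,z)\big).\tag{12}$$

Let $\mathcal K_M$ be the set of real linear operators $K$ such that
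$$|\langle z-Kz,Jz\rangle|\le M(\|z\|^p-\|Kz\|^p)\quad\text{for all complex }z.\tag{13}$$
This combines Halperin's inequality [17] with a numerical range condition of the kind used in [3, 4]. The set $\mathcal K_M$ is a closed convex set of contractions. Let $\mathcal S_M$ be the pointwise closure of the set of $C^1$ maps $E\to E$ whose derivatives all lie in $\mathcal K_M$.

**Lemma 5.** *There are constants $M_p$ and $c$, depending only on $p$, such that the following hold for $M\ge M_p$.*

*(a) $\mathcal S_M$ is stable, and it satisfies (3) with $\theta=1$ and a constant depending only on $p$ and $M$.*

*(b) Every contractive linear projection belongs to $\mathcal K_{M_p}$.*

*(c) The composition of two members of $\mathcal S_M$ belongs to $\mathcal S_{cM}$.*

*(d) If $K$ is a linear contraction with $|\langle z-Kz,Jz\rangle|\le a\operatorname{Re}\langle z-Kz,Jz\rangle$ for all $z$, then $K_t\in\mathcal K_{ca/(1-t)}$ for $0<t<1$.*

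*Proof.* We have $\|z\|^p-\|w\|^p=p\operatorname{Re}\langle z-w,Jw\rangle+D(z,w)$. By (12), $|\langle z-w,Jz-Jw\rangle|\le M_pD(z,w)$ for a suitable $M_p$. Hence, for $M\ge M_p$,
$$|\langle z-w,Jw\rangle|\le pM\operatorname{Re}\langle z-w,Jw\rangle\ \Longrightarrow\ |\langle z-w,Jz\rangle|\le M(\|z\|^p-\|w\|^p).\tag{14}$$

(a) Let $K\in\mathcal K_M$ and $w=R^K_\lambda z$, so that $z-w=\lambda(w-Kw)$. Inequality (13) at $w$ and convexity of $\|\cdot\|^p$ give the premise of (14). Thus $R^K_\lambda\in\mathcal K_M$. The inverse function theorem gives (S3) for $C^1$ maps. Property (S3) passes to pointwise limits because $\|R^U_\lambda x-R^T_\lambda x\|\le\lambda\|Uy-Ty\|$ for $y=R^T_\lambda x$. Properties (S1) and (S2) are immediate.

Let $K\in\mathcal L(\mathcal S_M)$ and $z=u+iv$. The approximating $C^1$ maps are nonexpansive, so they converge to $K$ uniformly on the parallelogram spanned by $u$ and $v$. Their mean derivatives $K_\alpha\in\mathcal K_M$ over this parallelogram satisfy $K_\alpha z\to Kz$. Hence $K$ satisfies (13).

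For $\|z\|=1$, the number $\omega=\langle Kz,Jz\rangle$ therefore obeys $|1-\omega|\le pM(1-|\omega|)$. So for $|\zeta|>1$,
$$|\zeta-1|\le(1+pM)|\zeta-\omega|\le(1+pM)\|(\zeta-K)z\|,$$
and Theorem 2 applies.

(b) If $P$ is a contractive projection and $w=Pz$, then $\|w+\zeta(z-w)\|\ge\|w\|$ for all complex $\zeta$. Thus $\langle z-w,Jw\rangle=0$, and (14) applies.

(c) By the chain rule and nonexpansiveness, it suffices to treat $K_1,K_2\in\mathcal K_M$. Note that (13) implies $D(Kz,z)\le pM(\|z\|^p-\|Kz\|^p)$. With $z_1=K_1z$ and $z_2=K_2z_1$,
$$\langle z-z_2,Jz\rangle=\langle z-z_1,Jz\rangle+\langle z_1-z_2,Jz_1\rangle+\langle z_1-z_2,Jz-Jz_1\rangle.$$
By (12) and (13), each term has modulus at most $cM(\|z\|^p-\|z_2\|^p)$.

(d) For $w=K_tz$,
$$\|z\|^p-\|w\|^p\ge(1-t)\|z\|^p+t\|Kz\|^p-\|w\|^p\ge(1-t)D(z,w).$$
By (12), $p\operatorname{Re}\langle z-w,Jz\rangle=\|z\|^p-\|w\|^p+D(w,z)\le\frac c{1-t}(\|z\|^p-\|w\|^p)$. Since $z-w=t(z-Kz)$, the claim follows. $\square$

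The next lemma takes the place of the Baillon–Haddad theorem. Its linear ingredient is Stein's interpolation argument [26, Chapter III].

**Lemma 6.** *Under $(G)$, the map $G$ extends from $L_2\cap L_p$ to a nonexpansive map of $L_p$. For $0<t<1$ we have $G_t\in\mathcal S_M$ with $M=c(p,s)/(1-t)$.*

*Proof.* For a finite family $\pi$ of disjoint sets of finite positive measure, let $P_\pi$ be the averaging projection onto the span of their indicators. Mollify $P_\pi GP_\pi$ in this finite-dimensional span. Each derivative $K$ of the resulting smooth map is a symmetric finite-rank operator and a contraction on $L_s$. By duality and interpolation it is a contraction on $L_r$ for $s'\le r\le s$.

Put $B=I-K$. Then $e^{-uB}$ is contractive on $L_s$ and $L_{s'}$ for $u\ge0$, and on $L_2$ for $\operatorname{Re}u\ge0$. Apply Stein's interpolation theorem to $\zeta\mapsto\exp(-ue^{\pm i\pi\zeta/2}B)$ on $0\le\operatorname{Re}\zeta\le1$. We obtain $\vartheta=\vartheta(p,s)\in(0,\pi/2]$ such that $\exp(-ue^{\pm i\vartheta}B)$ is contractive on $L_p$ for $u\ge0$. For $p=2$ this holds directly.

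Differentiation at $u=0$ gives
$$|\langle Bz,Jz\rangle|\le(\sin\vartheta)^{-1}\operatorname{Re}\langle Bz,Jz\rangle.$$
Apply Lemma 5(d) and remove the mollification. Then $P_\pi GP_\pi$ is nonexpansive on $L_p$, and $(P_\pi GP_\pi)_t\in\mathcal S_M$.

As the ranges increase, the net $P_\pi$ tends strongly to $I$ on $L_2$ and on $L_p$. Fatou's lemma gives $\|Gx-Gy\|_p\le\|x-y\|_p$ on $L_2\cap L_p$. Since $G0\in L_p$, the extension exists, and $P_\pi GP_\pi\to G$ pointwise on $L_p$. $\square$

The last lemma uses the optimal sets of Beauzamy and Maurey [7]. The reduction to half-spaces follows an idea of Davis and Enflo [15].

**Lemma 7.** *Every sunny nonexpansive retraction $Q_C$ of $L_p$ belongs to $\mathcal S_{M_p}$.*

*Proof.* The *barycentre* of $y_1,\dots,y_k\in E$ with weights $w_i>0$ is the unique minimizer $y$ of $\sum w_i\|y_i-y\|^p$. It is determined by $\sum w_iJ(y_i-y)=0$ and is computed pointwise. It commutes with the maps $x\mapsto a+ux$, $u\in\mathbb R$, and is monotone in each $y_i$. Consequently, barycentres with the same weights satisfy
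$$|y-y'|\le\max_i|y_i-y_i'|\quad\text{pointwise}.\tag{15}$$
Call a closed set *optimal* if it contains all barycentres of its finite subsets. Optimal sets are convex. The set $C$ is optimal, since applying $Q_C$ to $y$ does not increase its distance to any point of $C$.

*Subspaces.* Let $Y$ be a finite-dimensional optimal subspace. The map $y\mapsto Jy|_Y$ is a bijection of $Y$ onto $Y^*$. Given $y_1,y_2\in Y$, choose $y_3\in Y$ such that $Jy_1+Jy_2+Jy_3$ vanishes on $Y$. Then $0$ minimizes $\sum\|y_i-\cdot\|^p$ on $Y$, and hence on $E$ by optimality. So $Jy_1+Jy_2+Jy_3=0$.

Thus $JY$ is a linear space and $E=Y\oplus(JY)_\perp$. The associated projection $P_Y$ is contractive, because $\|P_Yx\|^p=\langle x,JP_Yx\rangle$.

*Finite-dimensional sets.* Let $F$ be a nonempty finite-dimensional optimal set. After translation, $0$ is in its relative interior, and $Y=\bigcup_{u>0}uF$ is an optimal subspace. By [24, Theorem 18.8] and separability, $F$ is the intersection of $Y$ with at most countably many half-spaces $H$ of $Y$, each tangent to $F$ at a smooth boundary point $a$.

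The cone $H-a$ is the closure of $\bigcup_{u>0}u(F-a)$, so it is optimal. Hence $Z=(H-a)\cap(a-H)$ is optimal as well. We have $P_ZP_Y=P_YP_Z=P_Z$. Therefore $P_Y-P_Z$ is a rank-one projection $x\mapsto\ell(x)v$, where the sign can be chosen so that $H-a=\{y\in Y:\ell(y)\le0\}$. The map
$$x\mapsto a+P_Z(x-a)+\min\{\ell(x-a),0\}\,v$$
retracts $E$ onto $H$. It is a limit of $C^1$ maps with derivatives in the segment $[P_Z,P_Y]$. By Lemma 5(b), it lies in $\mathcal S_{M_p}$.

Let $U$ be a convex combination, with positive weights, of $P_Y$ and all these retractions. Then $U\in\mathcal S_{M_p}$, and its fixed point set is $F$ by strict convexity. Reich's theorem [22] states that, in a uniformly smooth space, $R^U_\lambda$ converges pointwise as $\lambda\to\infty$ to the sunny nonexpansive retraction onto that set. So $Q_F$ exists and belongs to $\mathcal S_{M_p}$.

*General sets.* Fix $x_1,\dots,x_k\in E$ and $0<\varepsilon<1$, and put $y_i=Q_Cx_i$. Choose simple functions $y_i'$ with $\|\max_i|y_i-y_i'|\|\le\varepsilon$. Let $F$ be the closure of the set obtained from the $y_i'$ by repeatedly taking barycentres. It is optimal and finite-dimensional. By (15), each of its points is at distance at most $\varepsilon$ from $C$.

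Put $v=Q_Fx_i$, and choose $v'\in C$ with $\|v-v'\|\le2\varepsilon$. These vectors stay bounded as $\varepsilon\to0$, since $\|v-y_i'\|\le\|x_i-y_i'\|$. By (1),
$$\langle x_i-v,J(y_i'-v)\rangle\le0,\qquad\langle x_i-y_i,J(v'-y_i)\rangle\le0.$$
Add these inequalities and use the uniform continuity of $J$ on bounded sets. We get $\|y_i-v\|^p\to0$ as $\varepsilon\to0$. Hence $Q_C$ lies in the pointwise closed set $\mathcal S_{M_p}$. $\square$

*Proof of Theorem 7.* By Lemmas 5–7, the maps $T_i=Q_{C_i}(I-\beta_iA_i)$ belong to $\mathcal S_M$ for one $M=M(p,s,t)$. So does $\omega_0I+\sum\omega_iT_i$. Theorem 3 with $\theta=1$ gives (4) and the first bound in (11).

For the second bound, assume $d>0$ and put $z=x_n-x^*$ and $w_i=T_ix_n-x^*$. Then $\|w_i\|\le\|z\|\le d$, so $D(w_i,z)\le p\langle z-w_i,Jz\rangle$. The pointwise estimate for $D$, with Hölder's inequality when $p<2$, gives $\|w_i-z\|^q\le cd^{q-p}D(w_i,z)$. Therefore
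$$\sum_{i=1}^m\omega_i\|w_i-z\|^q\le cd^{q-p}\langle x_n-x_{n+1},Jz\rangle\le cd^q/n.\qquad\square$$

**Remark 3.** If $C$ is an order interval with endpoints in $L_2\cap L_p$, then $Q_C$ is pointwise truncation, which is also the metric projection in $L_2$. In that case $VI(C,\nabla g_i)=\operatorname{argmin}_Cg_i$. Theorem 7 then controls, in the $L_p$ norm, the parallel gradient projection method for the system of minimization problems considered in [25, Section 4]. The choice $g_i=0$ covers convex feasibility for arbitrary sunny nonexpansive retracts of $L_p$.
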